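\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Nn}{\mathcal{N}}

\title{Guaranteed Global Source Seeking in Morse Fields under Drift\\ Is Possible in the Plane but Not in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a vehicle that measures only the local value of a signal field, and is pushed by an unknown drift, can be guaranteed to find the global maximum in the presence of local extrema. The fields considered are smooth, positive and vanishing at infinity. They have finitely many critical points, which are nondegenerate and have distinct values above a known level. In the plane, we design an output-feedback controller with one tuning parameter. If this parameter is small enough for the field and the uncertainty bounds, the vehicle converges exponentially to the global maximizer from every initial condition. This holds for every drift bound below the control bound and for an unknown, time-varying, uniformly invertible Lipschitz input matrix. In dimension $n\ge3$ the corresponding statement is false for every drift ratio $\nu>0$. In the worst case, a peak of arbitrary height and of radius of order $\nu^{(n-1)/(n-2)}$ is never reached, even by a controller that knows the field and the initial position. This exponent is sharp.
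\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) steers a plant to the optimum of an unknown map using measurements of the map alone \cite{KW}. One of its main applications is source seeking, where a vehicle without a positioning system looks for the point at which a signal is strongest \cite{ZAGSK}. Such a vehicle faces two difficulties at once. The field may have several peaks, and currents or wheel slip prevent the position from being recovered by integrating the commands.

Aminde, Oliveira and Hsu \cite{AOH} consider both difficulties for a scalar decision variable. Their controller dominates a matched disturbance and uses a monitoring function to cope with the unknown control direction. Their convergence theorems concern maps with one stationary point. For multiple extrema they give a tuning rule supported by simulation, and their experiments take place on a linear track. The recent multivariable design in \cite{AORH} also assumes a unique stationary point.

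Several schemes do overcome local extrema. Tan et al.\ \cite{TNMA} slowly reduce a large dither, under a condition on the averaged map. Suttner and Krsti\'c \cite{SK} wash out local extrema by spatial averaging. Khong et al.\ \cite{KNMT} use a global sampling algorithm, which requires the plant to be sent to prescribed points. Baronov and Baillieul \cite{BB} recover the topology of a planar field by following isolines and gradient lines, starting from points chosen on curves already mapped. To our knowledge, it has remained open whether the global maximum of a general multimodal field can be guaranteed when position information is continually lost.

In this paper we show that the answer depends on the dimension. The results hold under Assumptions (A1)--(A3) below, which describe Morse fields with distinct critical values and a drift bounded by a fraction $\nu<1$ of the control authority.

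In the plane the answer is positive for every $\nu<1$, once one parameter is sufficiently small (Theorem~\ref{th:plane}). No compass is needed. The vehicle is made to slide along a level curve, and because a curve is one-dimensional, the drift cannot make it skip any point. The main difficulty arises at saddle points, where the drift chooses which branch the vehicle enters. We construct a maneuver that forces it into the other branch.

On the other hand, for $n\ge3$ the answer is negative for every $\nu>0$ (Theorem~\ref{th:space}). A level surface leaves enough room to carry the vehicle around a peak without changing any measurement. We also determine the order of the largest peak that can be hidden in this way (Theorem~\ref{th:sharp}). In three dimensions its radius is of order $\nu^2$.

Some ingredients have known origins. Placing the output in the phase of a bounded control is the idea of bounded ESC \cite{ScK}, and steering along level curves from field values alone is studied in \cite{MTS}. Sliding along a constraint to remove velocity uncertainty goes back to \cite{LMT}, and Reeb graphs are used for coverage in \cite{AC}. That uncertainty may preclude guaranteed coverage is noted in \cite{DBB}. Proposition~\ref{pr:evade} is an offline evasion statement of the kind studied in \cite{DSZ}. Finally, a gap between dimensions two and three also occurs in maze searching by finite automata \cite{BS}. There the obstruction is bounded memory, whereas memory is unrestricted here.

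\section{Preliminaries and problem formulation}

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $B(p,R)$ is an open ball. The letters $c,C$ denote positive constants that may change from line to line. They never depend on time or on the design parameter $\mu$, and in Section~\ref{sec:space} they do not depend on $\nu$.

Consider the plant
\begin{equation}\label{plant}
\dot z=G(t)\,[u+d(t)],\qquad y=\Phi(z),\qquad \|u\|\le1,
\end{equation}
with position $z\in\mathbb R^n$, control $u\in\mathbb R^n$ and drift $d\in\mathbb R^n$. Only the scalar $y$ is measured. We make the following assumptions.

\medskip
\textbf{(A1)} (\emph{Uncertainties}): The unknown signal $d$ is measurable and $\|d\|\le\nu<1$. The unknown matrix $G$ is Lipschitz, and $\|G\|,\|G^{-1}\|,\|\dot G\|\le M$.

\textbf{(A2)} (\emph{Field}): The function $\Phi$ is smooth and positive and tends to zero at infinity. It has finitely many critical points. They are nondegenerate and their values are distinct.

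\textbf{(A3)} (\emph{Background level}): A number $\ell>0$ smaller than all critical values is known.
\medskip

The global maximizer $z^*$ is unique by (A2), and we write $y^*=\Phi(z^*)$. The objective is to obtain $z(t)\to z^*$ for every initial condition and all $d,G$ allowed by (A1). The condition $\nu<1$ is necessary, since otherwise $d=-u$ stops the plant.

\subsection{Level Sets of a Planar Field}

Let $n=2$. We recall the standard description of the level sets, which follows from the Morse lemma and the product structure between critical levels \cite{Mi}, \cite[Ch.~2]{BF}.

For a critical point $p$, let $\Gamma_p$ be the component of $\{\Phi=\Phi(p)\}$ containing $p$. It is a point if $p$ is an extremum and a figure eight if $p$ is a saddle. The components of the complement of $\bigcup_p\Gamma_p$ are called \emph{bands}. Each band is an annulus made of one closed level curve for each value in an open interval. Each of its two \emph{ends} is a critical point, except for the lower end of one outer band, which lies at infinity.

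The bands are the edges of a finite tree, the \emph{Reeb graph}. An extremum is an end of one band. A saddle is an end of three: two \emph{legs} on one side of its level and a \emph{waist} on the other side.

Let $\Kk=\{\Phi\ge\ell/2\}$, and let $r(z)$ be the distance from $z$ to the critical set. The \emph{margin} of a point $z$ in a band is the smallest value of $|\Phi(z)-\Phi(p)|$ over the critical ends $p$ of that band. For small $\mu>0$, let $\Nn_p$ be the component of $\{|\Phi-\Phi(p)|\le2\mu^7\}$ containing $p$. It consists of $\Gamma_p$ and level curves of the bands ending at $p$, and its distance from the other critical points is at least $c$. In Morse coordinates $\Phi-\Phi(p)$ equals $\pm(x_1^2+x_2^2)$ or $x_1x_2$. Together with compactness, this gives the following facts in $\Kk$.

\medskip
\textbf{(F1)} One has $c\,r\le\|\nabla\Phi\|\le C\,r$ and $|\Phi(z)-\Phi(p)|\le C\|z-p\|^2$. Level curves have length at most $C$.

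\textbf{(F2)} A point of margin $\delta$ has $r\ge c\sqrt\delta$. A level curve $L$ of a band ending at $p$ satisfies $\dist(L,p)\le C|\Phi(L)-\Phi(p)|^{1/2}$. If $p$ is an extremum, then $\Nn_p\subset B(p,C\mu^{7/2})$.

\textbf{(F3)} Let $p$ be a saddle and $D$ the disc of radius $\mu^{3/2}$ about $p$ in Morse coordinates. Then $\Nn_p\setminus D$ has two components $S_1,S_2$, one along each loop of $\Gamma_p$. Within $\Nn_p$, a level curve of leg $i$ consists of an arc in $S_i$ and an arc in $D$. A level curve of the waist consists of four consecutive arcs, lying in $S_1,D,S_2,D$. Each arc in $D$ passes within $C\mu^{7/2}$ of $p$, and each arc in $S_i$ has a point with $r\ge c$.

\section{Output-feedback extremum seeking controller in the plane}

Let $n=2$ and $\mu\in(0,1)$. With a reference $y_m$ to be designed, the control law is
\begin{equation}\label{law}
u=(\cos\theta,\sin\theta),\qquad \theta=-e/\varepsilon,\qquad e=y-y_m,\qquad \varepsilon=\mu^{14}.
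\end{equation}

During the search, \eqref{law} is interrupted by short \emph{probes}. Time is divided into periods of length $\mu^5$. In the last $\mu^{15}$ time units of each period, $u$ takes $N=\lceil1/\mu\rceil$ equally spaced unit values, each for a time $h=\mu^{15}/N$. Thus
\begin{equation}\label{duty}
\text{probes occupy at most } \mu^{10}\tau+\mu^{15}\text{ of any interval of length }\tau .
\end{equation}
The powers of $\mu$ serve only to separate scales and have not been optimized.

\subsection{Error Dynamics}

The high-frequency gain is the vector $g=G^T\nabla\Phi(z)$, so that $\dot y=g\cdot w$ with $w=u+d$. While $z$ remains in a compact set, $\|\dot g\|\le C$. Where $g\ne0$, choose a continuous angle $\beta$ and write
\[
g_1=g/\|g\|=(\cos\beta,\sin\beta),\quad g_2=(\sin\beta,-\cos\beta),\quad w_i=w\cdot g_i,\quad \alpha=\theta-\beta+\pi/2 .
\]
Outside the probes, $u=g_1\sin\alpha+g_2\cos\alpha$. At almost all times, including the probes,
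\begin{equation}\label{alpha}
\dot\alpha=-\frac{\|g\|}{\varepsilon}(w_1+\omega),\qquad
\omega=\frac{\varepsilon\dot\beta-\dot y_m}{\|g\|},\qquad |\dot\beta|\le\frac C{\|g\|}.
\end{equation}
The drift can hold $\alpha$ near the unstable value $\pi$ and release it at a time of its choice. The next proposition shows that it can do so only once.

\begin{proposition}\label{pr:lock}
Fix a compact set and a constant $a>0$, and let $b=\sqrt{1-\nu^2}/4$. Suppose that on a compact time interval $I$ the state stays in this set, $\|\nabla\Phi(z)\|\ge a\mu^4$, the reference $y_m$ is $\mu^5$-Lipschitz, and \eqref{law} is applied with or without probes. Then, for $\mu$ sufficiently small:

\textbf{(a)} $|e(t)-e(s)|\le C(\mu^{14}+\mu^{10}|t-s|)$ for $s,t\in I$;

\textbf{(b)} there is a \emph{reversal interval} $[t_1,t_2]\subset I$, of length at most $C\mu^{10}$, such that $\cos\alpha\le-b$ before $t_1$ and $\cos\alpha\ge b$ after $t_2$.
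\end{proposition}

\noindent\textbf{Proof:} By \eqref{alpha}, $\omega=\Oo(\mu)$. The function $V=\cos\alpha$ satisfies
\[
\dot V=\varepsilon^{-1}\|g\|\,(w_1+\omega)\sin\alpha .
\]
If $|V|\le2b$, then $\sin^2\alpha\ge(3+\nu^2)/4>\nu^2$. Outside the probes $|w_1-\sin\alpha|\le\nu$, so in that case $\dot V\ge c\mu^{-10}$. During the probes $\dot V\ge-C\mu^{-14}$. By \eqref{duty}, on every interval $[s,t]$ on which $|V|\le2b$,
\begin{equation}\label{barrier}
V(t)-V(s)\ge c\mu^{-10}(t-s)-C\mu .
\end{equation}

Let $t_1$ and $t_2$ be the first times at which $V\ge-b$ and $V\ge2b$, respectively. If such a time does not exist, use the right endpoint of $I$. By \eqref{barrier}, $V$ cannot fall by $b/2$ within $[-2b,2b]$. Hence $V\ge-3b/2$ after $t_1$ and $V\ge b$ after $t_2$. Applying \eqref{barrier} on $[t_1,t_2]$ gives $t_2-t_1\le C\mu^{10}$, which proves (b).

The angle $\alpha$ stays in an interval of length $\pi$ before $t_1$, and in one of length $2\pi$ afterwards. Since $e=-\varepsilon(\alpha+\beta-\pi/2)$ and $|\dot\beta|\le C\mu^{-4}$, (a) follows. \hfill$\square$

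\subsection{Motion along a Level Curve}

\begin{proposition}\label{pr:lap}
In the setting of Proposition~\ref{pr:lock} with the compact set $\Kk$, let $J=[s_0,s_1]\subset I$. Suppose that $z(s_0)$ lies on a closed level curve $L$ on which $\|\nabla\Phi\|\ge a\mu^4$, and that $|y-y(s_0)|\le\mu^{17/2}$ on $J$. Then:

\textbf{(a)} on $J$, the state is within $C\mu^{9/2}$ of $L$ and has a unique nearest point on $L$, called its \emph{projection};

\textbf{(b)} on each subinterval of $J$ disjoint from the reversal interval, $L$ can be oriented so that the continuously lifted arclength $\xi$ of the projection satisfies
\begin{equation}\label{progress}
\xi(t)-\xi(s)\ge c(t-s)-C\mu^{10},\qquad s\le t;
\end{equation}

\textbf{(c)} there is $T_0$, independent of $\mu$, such that the projection visits all of $L$ if $s_1-s_0\ge T_0$.
\end{proposition}

\noindent\textbf{Proof:} The Hessian of $\Phi$ is bounded near $\Kk$. By Taylor's formula, the two open discs of radius $c\mu^4$ tangent to $L$ at any point do not meet $L$. Hence the projection is smooth in a tube of radius $c\mu^4$, and $L$ has curvature $\Oo(\mu^{-4})$. In this tube $|\Phi-\Phi(L)|\ge c\mu^4\dist(\cdot,L)$. Continuity of $z$ gives (a). Moreover, along the trajectory,
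\begin{equation}\label{gradxi}
\nabla\xi=X+\Oo(\mu^{1/2}),
\end{equation}
where $X$ is the unit vector field orthogonal to $\nabla\Phi$ that agrees with the orientation of $L$.

Put $p_i=X\cdot Gg_i$, so that $X\cdot\dot z=p_1w_1+p_2w_2$. The vector $Gg_2$ is orthogonal to $\nabla\Phi$, and so $|p_2|=\|Gg_2\|\ge1/M$. On the subinterval in (b) we have $|\cos\alpha|\ge b$, and we orient $L$ so that $p_2\cos\alpha>0$. Outside the probes,
\[
w_1\sin\alpha+w_2\cos\alpha=u\cdot(u+d)\ge1-\nu .
\]
Multiplying by $p_2/\cos\alpha$ gives
\begin{equation}\label{speed}
X\cdot\dot z\ge\frac{1-\nu}{M}+(p_1-p_2\tan\alpha)\,w_1 .
\end{equation}
During the probes, \eqref{speed} holds after a constant is subtracted from the right side. By \eqref{alpha},
\[
(p_1-p_2\tan\alpha)\,w_1=-\frac{\varepsilon p_1}{\|g\|}\,\dot\alpha-\frac{\varepsilon p_2}{\|g\|}\,\frac{d}{dt}\ln|\cos\alpha|+\Oo(\mu).
\]
The functions $\alpha-\alpha(s)$ and $\ln|\cos\alpha|$ are bounded. The coefficients $\varepsilon p_i/\|g\|$ are $\Oo(\mu^{10})$, and their derivatives are $\Oo(\mu^6)$. Integrating by parts, the integral of this expression over $[s,t]$ is $\Oo(\mu^{10}+\mu(t-s))$. Now \eqref{duty}, \eqref{gradxi} and \eqref{speed} give \eqref{progress}.

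Finally, an interval of length $T_0\ge1$ contains a subinterval of length $T_0/3$ disjoint from the reversal interval. Since $L$ has bounded length, (c) follows from (b). \hfill$\square$

\medskip
By Proposition~\ref{pr:lock}(a), the hypothesis $|y-y(s_0)|\le\mu^{17/2}$ holds over times $\Oo(1)$ if $|\dot y_m|\le\mu^9$, and over times $\Oo(1/\mu)$ if $\dot y_m=0$.

\subsection{Monitoring Function and Reference Design}

At the end of each probe the controller computes a \emph{reading} $\sigma$: the largest of the $N$ increments of $y$, divided by $h$. During a probe, $g$ changes by $\Oo(\mu^{15})$. Up to an error of this order, $\sigma$ lies between $(\cos(\pi/N)-\nu)\|g\|$ and $2\|g\|$. By (F1), in $\Kk$ and for small $\mu$,
\begin{equation}\label{reading}
c\,r(z)-C\mu^5\le\sigma\le C\,r(z)+C\mu^5 .
\end{equation}
Thus $\sigma$ monitors the distance to the critical set. Between two readings the state moves by $\Oo(\mu^5)$.

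The reference is generated by three commands, during which $y_m$ is kept continuous. Below, $\kappa=\pm1$.

\medskip
\textsc{Travel}$(\kappa)$. Apply $\dot y_m=\kappa\mu^9$ until a reading $\sigma\le\mu^4$ occurs, and store the \emph{label} $\lambda=y$. Then apply $\dot y_m=-\kappa\mu^9$ until $y=\lambda-\kappa\mu^7$. If $\kappa=-1$ and $y$ reaches $\ell$ before such a reading, stop there with the label $\ell$.

\textsc{Cross}. Starting from the level $\lambda+\kappa\mu^7$, hold $y_m$ constant until a reading $\sigma\ge\mu$ occurs. Then apply $\dot y_m=-\kappa\mu^5$ until $y=\lambda-\kappa\mu^7$. If no such reading occurs within time $1/\mu$, stop and report an extremum.

\textsc{Swap}. Execute \textsc{Cross}. Unless it reports an extremum, hold $y_m$ constant until a reading $\sigma\le\mu^2$ occurs, and execute \textsc{Cross} again.
\medskip

A state is \emph{safe} if it lies in a band, has margin at least $\mu^7/2$, and has $y\ge\ell$. It is \emph{parked at} a critical point $p$ if it lies in a band ending at $p$ and $y=\lambda\pm\mu^7$, where the stored label satisfies $\lambda=\Phi(p)+\Oo(\mu^8)$. Parked states are safe.

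\begin{proposition}\label{pr:cmd}
Let $\mu$ be sufficiently small. Consider a finite sequence of commands started at a safe state, in which \textsc{Cross} and \textsc{Swap} are issued only at parked states. Every command ends at a safe state within time $C\mu^{-9}$, and:

\textbf{(a)} \textsc{Travel}$(\kappa)$ stays in its band and parks at the end lying in direction $\kappa$. If that end is at infinity, it stops with the label $\ell$.

\textbf{(b)} \textsc{Cross} reports an extremum exactly when $p$ is one. At a saddle, it parks at $p$ on the opposite side of the level $\Phi(p)$.

\textbf{(c)} At a saddle, \textsc{Swap} parks at $p$ on the original side. If started in a leg, it ends in the other leg, with at most one exception in the entire sequence.
\end{proposition}

\noindent\textbf{Proof:} By (F2) and \eqref{reading}, we can fix $a_1>0$ with the following property. If $L$ is a level curve of a band ending at $p$ and $|\Phi(L)-\Phi(p)|\le2a_1\mu^8$, then $L$ has a point $z'$ such that every reading taken within $o(\mu^4)$ of $z'$ is at most $\mu^4$. Next fix $a>0$ so that $\|\nabla\Phi\|\ge a\mu^4$ at all points of $\Kk$ with margin at least $a_1\mu^8$. We apply Propositions~\ref{pr:lock} and~\ref{pr:lap} with this $a$, and check along the way that the gradient bound is never lost.

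\textbf{(a)} During the first ramp, as long as the margin exceeds $a_1\mu^8$, Proposition~\ref{pr:lock}(a) gives
\begin{equation}\label{ramp}
\tfrac12\mu^9(t-s)-C\mu^{14}\le\kappa\,[y(t)-y(s)]\le2\mu^9(t-s)+C\mu^{14},\qquad s\le t.
\end{equation}
In particular, $y$ stays at least $\mu^7/3$ away from the value of the end left behind. By \eqref{reading} and (F2), a reading $\sigma\le\mu^4$ implies that the margin is $\Oo(\mu^8)$. Such a reading can therefore occur only if the end ahead is a critical point $p$, and then $\lambda=\Phi(p)+\Oo(\mu^8)$. If the end ahead is at infinity, $y$ descends to $\ell$.

Suppose that $|y-\Phi(p)|$ decreases to $2a_1\mu^8$ before such a reading. By Proposition~\ref{pr:lap} and the choice of $a_1$, the reading occurs within a further time $T_0+\mu^5$. Meanwhile $y$ changes by $\Oo(\mu^9)$, so the margin never falls to $a_1\mu^8$. The return ramp satisfies \eqref{ramp} with $-\kappa$ in place of $\kappa$ and ends at a parked state. The time bound also follows from \eqref{ramp}.

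\textbf{(b)} During the hold, $y$ changes by $\Oo(\mu^9)$, so the state remains safe and in $\Nn_p$. At an extremum, (F2) and \eqref{reading} exclude a reading $\sigma\ge\mu$. At a saddle, (F3) and Proposition~\ref{pr:lap}(c) produce one within time $T_0+\mu^5$, and at that moment $r\ge c\mu$.

During the next $3\mu^2$ time units the state moves by $\Oo(\mu^2)$, so the bound $r\ge c\mu$ persists. By Proposition~\ref{pr:lock}(a), the fast ramp ends within this time and keeps $|y-\Phi(p)|\le2\mu^7$. The ramp therefore takes place in $\Nn_p\setminus D$. This proves (b), and also shows that \emph{the ramp stays in one of the sets $S_1,S_2$}.

\textbf{(c)} By (F3) and Proposition~\ref{pr:lap}(c), the wait for $\sigma\le\mu^2$ ends within time $T_0+\mu^5$. It changes $y$ by $\Oo(\mu^{10})$, so the proof of (b) applies to the second \textsc{Cross}. This gives the first claim.

We have now shown that $\|\nabla\Phi(z)\|\ge a\mu^4$ throughout the sequence. Proposition~\ref{pr:lock} thus provides a single reversal interval for the whole sequence.

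Consider a \textsc{Swap} started in leg 1, and suppose that the time between its two ramps is disjoint from the reversal interval. The first ramp ends on the $S_1$ arc of a waist curve $L$, at distance at least $c\mu$ from $D$. By \eqref{progress}, the projection advances along $L$ and never retreats by more than $C\mu^{10}$. Let $A$ be the next arc of $L$ in $D$.

A reading $\sigma\le\mu^2$ requires the projection to be within $C\mu^2$ of $p$. Such a reading occurs at the latest $\mu^5$ time units after the projection passes the point of $A$ nearest to $p$. Hence the first one occurs on $A$, at distance at least $c\mu^{3/2}$ from the ends of $A$. The projection cannot then retreat to the $S_1$ arc.

A reading $\sigma\ge\mu$ requires the projection to be outside $D$. It occurs at the latest $\mu^5$ time units after the projection passes a point of the $S_2$ arc with $r\ge c$. Hence the first one occurs on the $S_2$ arc. The segment from the projection to the state lies in $\Nn_p\setminus D$, so the state is in $S_2$. The second ramp stays in $S_2$ and ends in leg 2.

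The same argument applies with the legs exchanged. Each fast ramp lasts at least $\mu^2$, so the reversal interval can affect at most one \textsc{Swap}. \hfill$\square$

\subsection{Global Convergence Result}

Put $\mu_j=2^{-j}\mu$. The controller has four phases, and probes are used only in Phases 1 and 2.

\medskip
\textbf{Phase 0} (\emph{Reaching}). This phase ends as soon as $y\ge\ell$. It consists of attempts $j=1,2,\dots$. Attempt $j$ starts at a time $\tau_j$ with $y_m=y$, and uses \eqref{law} with $\mu_j$ in place of $\mu$ and $\dot y_m=\mu_j^5$. The next attempt starts when $y$ falls to the monitoring function
\begin{equation}\label{monitor}
\varphi_j(t)=y(\tau_j)+\tfrac12\mu_j^5(t-\tau_j)-2^{-j-1}y(0).
\end{equation}

\textbf{Phase 1} (\emph{Initialization}). Set $y_m=y$ and apply $\dot y_m=\mu^9$ until a reading $\sigma\le\mu^4$ occurs. Store $\lambda=y$. Next, apply $u=(1,0)$ between probes until a reading $\sigma\ge\mu$ occurs. Finally, reset $y_m=y$ and use \eqref{law} with $\dot y_m=\kappa\mu^5$ for a time $\mu^2$. Here $\kappa=1$ if $y\ge\lambda$ at the reset, and $\kappa=-1$ otherwise.

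\textbf{Phase 2} (\emph{Exploration}). Execute \textsc{Travel}$(1)$. Labels differing by at most $\mu^7$ are taken to denote the same vertex. The current band is \emph{identified} by traveling to its other end, recording the label, and traveling back. A critical vertex is \emph{surveyed} by the sequence
\begin{equation}\label{survey}
\textsc{Swap},\ \textsc{Swap},\ \textsc{Cross},\ \textsc{Swap},\ \textsc{Swap},
\end{equation}
with the current band identified before the sequence and after each of its commands. The survey stops if an extremum is reported. To leave a saddle by a chosen band, repeat the survey until that band is identified. With these operations, perform a depth-first search and then go to the vertex with the largest label. To keep the controller defined for all $\mu$, also end the phase if the data contradict a tree structure or if $1/\mu$ commands have been issued.

\textbf{Phase 3} (\emph{Refinement}). Run stages $j=0,1,\dots$ of unit duration. Stage $j$ starts with $y_m=y$, and uses \eqref{law} with $\mu_j$ in place of $\mu$ and $\dot y_m=\mu_j^5$.

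\begin{theorem}\label{th:plane}
Consider the plant \eqref{plant} with $n=2$ and the controller above, and assume \textbf{(A1)--(A3)}. There are $\mu^*,K>0$, depending only on $\Phi,\ell,\nu,M$, such that for every $\mu\le\mu^*$, every $z(0)$ and all admissible $d,G$:

\textbf{(i)} Phase 0 ends in finite time;

\textbf{(ii)} Phases 1 and 2 together last at most $K\mu^{-9}$, and end at a time $t_f$ with the state parked at the global maximizer;

\textbf{(iii)} $\|z(t)-z^*\|\le K\mu^3\,8^{-(t-t_f)}$ for all $t\ge t_f$.

The state is bounded, and each bounded time interval contains finitely many switchings.
\end{theorem}

\noindent\textbf{Proof:} Between switchings the closed loop is locally Lipschitz in the state, so its solution is unique.

\textbf{(i) Reaching the level $\ell$.} Suppose $y(0)<\ell$. Attempt $j$ lowers $y$ by at most $2^{-j-1}y(0)$. The state therefore stays in the compact set $\{y(0)/2\le\Phi\le\ell\}$, which contains no critical point. Each attempt is finite because $\varphi_j$ is unbounded. For large $j$, Proposition~\ref{pr:lock}(a) applies on this set and gives
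\[
y(t)-y(\tau_j)\ge(\mu_j^5-C\mu_j^{10})(t-\tau_j)-C\mu_j^{14}.
\]
Hence $y>\varphi_j$ for large $j$, and such an attempt ends with $y=\ell$. This argument is valid for every $\mu\in(0,1)$. It is the only step whose constants depend on $z(0)$.

\textbf{(ii) Finding the highest peak.} Consider the first step of Phase 1. Unless the first reading already ends it, \eqref{reading} gives $r\ge c\mu^4$ throughout the step. Then \eqref{ramp} holds with $\kappa=1$, so the state stays in $\Kk$ and the step lasts $\Oo(\mu^{-9})$. In either case it ends within $C\mu^4$ of a critical point $p$, and $\lambda=\Phi(p)+\Oo(\mu^8)$.

Let the second step start at time $s$. By (A1) and \eqref{duty}, the first component of $G(s)^{-1}[z(s+\tau)-z(s)]$ is at least
\[
(1-\nu)\tau-C\tau^2-2(\mu^{10}\tau+\mu^{15}).
\]
By \eqref{reading}, this step ends within time $C\mu$, with $c\mu\le\|z-p\|\le C\mu$.

The third step moves the state by $\Oo(\mu^2)$. By Proposition~\ref{pr:lock}(a), it moves $y$ away from $\lambda$ by $\mu^7+\Oo(\mu^{12})$. It thus ends near $p$ with $\mu^7/2\le|y-\Phi(p)|\le C\mu^2$, which is a safe state.

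Proposition~\ref{pr:cmd} now applies to Phase 2. The critical values are distinct and exceed $\ell$, so labels recognize vertices correctly and have the correct order. Because the Reeb graph is a tree, a band at a given vertex is determined by its other end.

At a saddle, the sequence \eqref{survey} visits both sides of the critical level. On the side of the legs, at least one of the two \textsc{Swap} commands changes the leg. Hence every complete survey visits all three bands. The controller can therefore list the neighbors of any vertex and move to any chosen neighbor. The depth-first search visits every vertex, using a number of commands bounded in terms of the size of the tree. This number is below $1/\mu$ for small $\mu$, and (ii) follows.

\textbf{(iii) Exact convergence.} Put $W=y^*-y$. For a fixed small $\delta_0$, one has $\|\nabla\Phi\|\ge c\sqrt W$ and $\|z-z^*\|\le C\sqrt W$ whenever $W\le\delta_0$. On any interval $[s,t]$ of stage $j$ on which $\mu_j^8\le W\le\delta_0$, Proposition~\ref{pr:lock}(a) gives
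\begin{equation}\label{final}
W(t)\le W(s)-\tfrac12\mu_j^5(t-s)+C\mu_j^{14},
\end{equation}
with $C$ independent of $j$.

Suppose that $W\le\mu_j^6$ at the start of stage $j$. This is true for $j=0$ by (ii). By \eqref{final}, $W\le2\mu_j^6$ throughout the stage, and $W\le\mu_j^8$ at some time within the first $4\mu_j$ time units. For the rest of the stage, $W\le2\mu_j^8\le\mu_{j+1}^6$. By induction, $\|z-z^*\|\le C\mu_j^3$ during stage $j$, which gives (iii). The last assertions follow from (i)--(iii) and the definition of the phases. \hfill$\square$

\medskip
The threshold $\mu^*$ need not be known if rare excursions are allowed.

\begin{corollary}\label{co:free}
For $n=2$, there is a controller depending only on $\ell$ with the following property. Under \textbf{(A1)--(A3)}, every trajectory spends a time $\Oo((\ln t)^{10})$ during $[0,t]$ outside any given neighborhood of $z^*$.
\end{corollary}

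\noindent\textbf{Proof:} For $k=2,3,\dots$, restart the controller with $\mu=1/k$, and end this run $2^k$ time units after its Phase 0. Every run is finite by the proof of Theorem~\ref{th:plane}(i). Since $\mu^*$ does not depend on the initial condition, every sufficiently late run ends near $z^*$. The following runs skip Phase 0 and, for large $k$, spend at most $Kk^9$ time units outside the neighborhood. Only $\Oo(\ln t)$ runs begin before time $t$. \hfill$\square$

\begin{remark}[The Line]\label{re:line}
For $n=1$, a constant input $u=\pm1$ gives monotone motion with speed between $(1-\nu)/M$ and $2M$. Alternating the sign over durations $k!$ brings the state into the interval $\{\Phi>\ell\}$. One sweep between its endpoints reveals $y^*$. Then return until $y=y^*$ and, after the $j$th such visit, continue for a time $1/j$ and reverse. This gives $z(t)\to z^*$ with no accumulation of switchings.
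\end{remark}

\section{Three and More Dimensions}\label{sec:space}

Let $n\ge3$, $m=n-1$ and $G=I$, so that $\dot z=u+d$. To cover all designs at once, we define a \emph{controller} as an arbitrary set $\mathcal C$ of pairs $(y,u)$ of signals on $[0,\infty)$, with $u$ locally integrable. A closed-loop trajectory is a solution of $\dot z=u+d$ with $(\Phi\circ z,u)\in\mathcal C$.

We call the controller \emph{well posed} if, for $d=0$, at least one such trajectory exists for each initial condition and each field satisfying (A2)--(A3). Dynamic, sampled-data, hybrid and sliding mode controllers with forward complete solutions are all included. A controller may be designed for one particular field and initial condition.

\subsection{Evasion of a Given Path}

\begin{proposition}\label{pr:evade}
For $m\ge2$ there is $c_m\in(0,1)$ with the following property. For every $a\in(0,1]$ and every $1$-Lipschitz path $\gamma:[0,\infty)\to\mathbb R^m$, there is an $a$-Lipschitz path $q:[0,\infty)\to B(0,a)$ such that
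\[
\|\gamma(s)-q(s)\|\ge\delta:=c_m\,a^{m/(m-1)}\qquad\text{for all }s\ge0 .
\]
\end{proposition}

\noindent\textbf{Proof:} For $q',q''\in B(0,a)$, linear interpolation from $q'$ to $q''$ over $[2k,2k+2]$ is $a$-Lipschitz. Call the pair \emph{$k$-bad} if this interpolation is at distance less than $\delta$ from $\gamma$ at some time.

Choose at most $3/\delta$ grid times such that each time in $[2k,2k+2]$ is within $\delta/2$ of one of them. The relative speed is at most 2, so a bad pair is within $2\delta$ of $\gamma$ at a grid time. At a fixed time, one of $q',q''$ has weight at least $1/2$. Given the other point, it must then lie in a ball of radius $4\delta$. For independent uniform $q',q''$, it follows that
\[
\Pr\{(q',q'')\text{ is $k$-bad}\}\le\frac3\delta\Big(\frac{4\delta}a\Big)^m=3\cdot4^mc_m^{m-1}\le\frac18
\]
when $c_m$ is small.

Call $q'$ \emph{$k$-good} if its $k$-bad partners $q''$ have probability at most $1/4$. By Markov's inequality, the $k$-good points have probability at least $1/2$. Every $k$-good point therefore has a partner that is $(k+1)$-good and does not form a $k$-bad pair with it. Starting from a $0$-good point, we construct $q$ by induction. \hfill$\square$

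\subsection{Impossibility Result}

\begin{theorem}\label{th:space}
Let $n\ge3$ and let $\Phi_0$ satisfy \textbf{(A2)--(A3)}. Let $\nabla\Phi_0(p)\ne0$ and $z_0\ne p$. There is $c_0>0$ such that, for every $\nu\in(0,1)$ and
\[
R=c_0\,\nu^{(n-1)/(n-2)},
\]
the following holds. For every field $\Phi$ equal to $\Phi_0$ outside $B(p,R)$, every well-posed controller has a closed-loop trajectory from $z_0$ that satisfies $\|d\|\le\nu\|u\|$ and never enters $B(p,R)$.

The constant $c_0$ depends only on $n$, on lower bounds for $\|z_0-p\|$ and $\|\nabla\Phi_0(p)\|$, and on a bound for the first two derivatives of $\Phi_0$ in $B(p,1)$.
\end{theorem}

\noindent\textbf{Proof:} Let $P$ be the orthogonal projection onto $\nabla\Phi_0(p)^\perp\cong\mathbb R^m$. The map
\begin{equation}\label{chart}
\Psi(z)=\big(P(z-p),\ \Phi_0(z)-\Phi_0(p)\big)
\end{equation}
is a diffeomorphism from a neighborhood $U$ of $p$, with $z_0\notin U$, onto a ball $B(0,3\rho)$ with $\rho\le1$. By the inverse function theorem, $\rho$ and the first two derivatives of $\Psi$ and $\Psi^{-1}$ are controlled by the stated quantities.

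Take a smooth function $0\le\chi\le1$ that equals 1 on $B(0,\rho)$ and is supported in $B(0,2\rho)$. For $q\in\mathbb R^m$ with $\|q\|\le\rho/2$, define
\[
F(x,q)=\Psi^{-1}\big(\Psi(x)-\chi(\Psi(x))\,(q,0)\big)\quad(x\in U),\qquad F(x,q)=x\quad(x\notin U).
\]
This map is smooth, leaves the last coordinate in \eqref{chart} unchanged, and satisfies $F(x,0)=x$. Therefore
\begin{equation}\label{isotopy}
\Phi_0(F(x,q))=\Phi_0(x),\qquad \|\partial_xF-I\|\le C_1\|q\|,\qquad\|\partial_qF\|\le C_1 .
\end{equation}

By well-posedness, there is a trajectory $\dot x=u$, $x(0)=z_0$, with $(\Phi_0\circ x,u)\in\mathcal C$. Let $s(t)=\int_0^t\|u\|$. We can write $P(x(t)-p)=\gamma(s(t))$ with $\gamma$ 1-Lipschitz, extended as a constant if the total length is finite. Apply Proposition~\ref{pr:evade} with $a=\nu\min\{\rho/2,\,1/(2C_1)\}$, and put
\[
z(t)=F\big(x(t),q(s(t))\big),\qquad d=\dot z-u .
\]
Then $z(0)=z_0$, and \eqref{isotopy} gives $\|d\|\le2C_1a\|u\|\le\nu\|u\|$ almost everywhere.

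At each time there are three cases. If $x\notin U$, then $z=x\notin U$. If $x\in U$ and $\|\Psi(x)\|\ge\rho$, then $\|\Psi(z)\|\ge\rho/2$. In both of these cases $\|z-p\|\ge c$. In the remaining case,
\[
\|z-p\|\ge\|P(z-p)\|=\|\gamma-q\|\ge c_ma^{m/(m-1)} .
\]
Thus $z$ avoids $B(p,R)$ if $c_0$ is small. Consequently $\Phi(z(t))=\Phi_0(z(t))=\Phi_0(x(t))$ for all $t$. Hence $(\Phi\circ z,u)\in\mathcal C$, so $z$ is a closed-loop trajectory for $\Phi$. \hfill$\square$

\begin{corollary}\label{co:dim}
Fix $\nu\in(0,1)$, $M\ge1$ and $\ell>0$. The following statement holds if and only if $n\le2$: for every field on $\mathbb R^n$ satisfying \textbf{(A2)--(A3)}, some well-posed controller with $\|u\|\le1$ makes every trajectory of \eqref{plant} allowed by \textbf{(A1)} converge to $z^*$.
\end{corollary}

\noindent\textbf{Proof:} For $n\le2$, use Theorem~\ref{th:plane} and Remark~\ref{re:line}. The planar controller is well posed for every $\mu$, because Phase 0 ends after finitely many attempts and the number of commands is capped.

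For $n\ge3$, take $\Phi_0(z)=2\ell e^{-\|z\|^2}$, $z_0=0$, and $p\ne0$ with $\Phi_0(p)>\ell$. Add a nonnegative bump of height $3\ell$, supported in $B(p,R)\cap\{\Phi_0>\ell\}$. An arbitrarily small perturbation supported in the same set makes the critical points nondegenerate and their values distinct. The resulting field satisfies (A2)--(A3) and has $y^*>3\ell$. The trajectory given by Theorem~\ref{th:space} has $y\le2\ell$ at all times. \hfill$\square$

\begin{remark}[Scope of the Obstruction]
Theorem~\ref{th:space} does not use the bound on $u$. Higher speed therefore does not help when the actuation error is proportional to the command. The theorem is a worst-case statement. It does not exclude almost sure success of a randomized controller whose random choices are hidden from the drift.
\end{remark}

\subsection{Sharpness of the Exponent}

Theorem~\ref{th:space} applies to controllers that know $\Phi_0$, $p$ and $z_0$. For such controllers its radius is optimal up to a constant factor.

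\begin{theorem}\label{th:sharp}
Let $n,\Phi_0,p,z_0$ be as in Theorem~\ref{th:space}. There are $C_0,\nu_0>0$ such that, for $0<\nu\le\nu_0$ and $R'=C_0\,\nu^{(n-1)/(n-2)}$, the following holds. A controller with $\|u\|\le1$, designed from $\Phi_0,p,z_0,\nu$, brings the state from $z_0$ into $B(p,R')$ within time $\|p-z_0\|+4$. It does so for every drift with $\|d\|\le\nu$ and every smooth field equal to $\Phi_0$ outside $B(p,R')$.
\end{theorem}

\noindent\textbf{Proof:} The measurements are those of $\Phi_0$ until the ball is entered, so we may take $\Phi=\Phi_0$. First command the segment from $z_0$ to $p$ at unit speed. This ends within $\nu\|p-z_0\|$ of $p$. Reset the time to zero and put
\[
a=(\|p-z_0\|+4)\nu,\qquad\delta=a^{m/(m-1)},\qquad k_p=\|\nabla\Phi_0(p)\|,\qquad v=\nabla\Phi_0(p)/k_p .
\]
Write $(\xi,\eta)=\Psi(z)$ as in \eqref{chart}, and note that $\eta$ is measured. Shrink $U$ so that $\|\nabla\Phi_0-k_pv\|\le k_p/8$ on it. Apply
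\[
u=\dot\gamma(t)-\tfrac12\operatorname{sat}(\eta/\delta)\,v,
\]
where $\operatorname{sat}$ is the unit saturation. The path $\gamma=(\bar\gamma,\gamma_m)$ lies in $v^\perp\cong\mathbb R^{m-1}\times\mathbb R$, starts at $0$, and is defined as follows.

The component $\bar\gamma$ repeats, at speed $1/4$, a closed grid tour in $[-a,a]^{m-1}$ that passes within $\delta$ of every point of this cube. Such a tour exists with length at most $Ca^{m-1}/\delta^{m-2}=C\delta/a$. Its period therefore satisfies $\tau\le C\delta/a\le1$ for small $\nu$. The component $\gamma_m$ moves at speed $a$ from $0$ to $a$ during $[0,1]$, then to $-a$ during $[1,3]$, and then rests. For small $\nu$ we have $\|u\|\le1$.

If $z\in U$, $|\eta|\ge\delta$ and $\nu\le1/8$, then
\[
\dot\eta\,\sgn\eta\le-\tfrac12k_p+k_p\nu+\tfrac18k_p(1+\nu)\le-\tfrac18k_p .
\]
Also $\xi=\gamma-q$, where $q=(\bar q,q_m)=-\xi(0)-\int_0^tPd$ is $\nu$-Lipschitz and satisfies $\|q\|\le a$ on $[0,4]$. Hence $\Psi(z)=\Oo(\nu)$, so the state stays in $U$ on $[0,4]$. Moreover, $|\eta|\le\delta$ on $[1,4]$.

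By the intermediate value theorem, $\gamma_m(t_0)=q_m(t_0)$ for some $t_0\in[1,3]$. At some $t\in[t_0,t_0+\tau]$, the tour gives $\|\bar\gamma(t)-\bar q(t_0)\|\le\delta$. At this time
\[
\|\xi(t)\|\le\delta+(a+2\nu)\tau\le C\delta,\qquad|\eta(t)|\le\delta .
\]
Therefore $\|z(t)-p\|\le C\delta<R'$ for a suitable $C_0$. \hfill$\square$

\subsection{Illustrative example}

The obstruction already occurs for a sum of two Gaussians, the type of map used on the line in \cite{AOH}. In $\mathbb R^3$, let
\[
\Phi(z)=e^{-\|z\|^2}+1.5\,e^{-\|z-p\|^2/s^2},\qquad p\ne0,\quad z_0=0,
\]
and fix $\nu\in(0,1)$ and $\ell<1$. Choose $R=c_0\nu^2$, with $c_0$ valid for all fields sufficiently $C^2$-close to $e^{-\|z\|^2}$. Let $0\le\zeta\le1$ be smooth, supported in $B(p,R)$ and equal to 1 near $p$. Put
\[
\Phi_0(z)=\Phi(z)-1.5\,\zeta(z)\,e^{-\|z-p\|^2/s^2}.
\]

As $s\to0$, $\Phi_0$ tends to $e^{-\|z\|^2}$ in $C^2$. It also has negative radial derivative outside a fixed ball. For small $s$ it therefore has a single, nondegenerate critical point and satisfies (A2)--(A3). By Theorem~\ref{th:space}, every well-posed controller has a trajectory for $\Phi$, with $\|d\|\le\nu\|u\|$, on which $y(t)<1.1$ for all $t$. The global maximum exceeds $1.5$.

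\section{Conclusions}

For Morse fields with distinct critical values satisfying (A2)--(A3), global source seeking without position measurements can be guaranteed against drift exactly in dimensions one and two. In the plane, one feedback law with a supervised reference and a sufficiently small parameter gives exponential convergence to the global maximizer for every drift ratio below one. In higher dimensions, any positive drift ratio $\nu$ can hide a peak of radius of order $\nu^{(n-1)/(n-2)}$. This order is sharp for controllers that know the field and the initial position.

The planar design settles solvability, but its time scales are too widely separated for direct implementation. The optimal search time remains open. So does the question of whether a second measurement, such as depth, restores the guarantee in three dimensions.

\end{document}
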